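# The Discovery Boundary for Rejection Intervals under Polynomial Strong Mixing

Claude

*Autonomous unpublished manuscript*

## 1 Main Result

### 1.1 Ideal Procedure

Throughout, we test $n$ hypotheses with p-values $X_1,\dots,X_n$ whose null distribution $F_0$ is uniform on $[0,1]$. The level $q\in(0,1)$ is fixed.

The BH procedure (Benjamini and Hochberg [1995]) rejects the p-values in an interval starting at zero. When the likelihood ratio is not monotone, the signals may lie elsewhere (Chi [2007]). For the mixture $F=(1-\epsilon)F_0+\epsilon F_1$, the manuscript Outline [2011] therefore proposes the ideal interval

$$I_q(F)=\operatorname{argmax}_I\{F(I):\ |I|\le qF(I)\}. \tag{1.1}$$

Its generalized BH procedure replaces $F$ by the empirical CDF $F_n$ and excludes short intervals. Zhao [2019] and Chen et al. [2018] prove asymptotic error control for such procedures when $F$ is fixed.

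Outline [2011] also treats strongly mixing observations with $\alpha(m)\asymp m^{-k}$, through a bound of order $n^{-2k/(4k+7)}$ on $\sup|F_n-F|$. Such a bound says nothing about very sparse signals. Dependence matters most in that case, since a run of nearly equal null p-values creates a bump in $F_n$ just as a group of signals does. We ask how many signals an interval of unknown location must hold before they can be discovered.

Let $Z=(Z_1,\dots,Z_n)$ be a sequence with uniform marginals, called the *noise*. It need not be stationary. Put

$$\alpha(m)=\sup\{|P(A\cap B)-P(A)P(B)|:\ A\in\sigma(Z_t,t\le i),\ B\in\sigma(Z_t,t\ge i+m),\ i\ge1\}.$$

The coefficient $\beta(m)\ge\alpha(m)$ is the largest total variation distance between the joint law of the same two groups of variables and the product of their laws. For $k>0$, let $\mathcal M_k$ be the class of noises with $\alpha(m)\le m^{-k}$ for all $m\ge1$.

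The set $\mathcal H_0$ of true nulls is fixed or independent of $Z$, and $X_i=Z_i$ for $i\in\mathcal H_0$. For error control we assume nothing about the non-null p-values; they may depend on the noise. A rejection set $R$ has $\mathrm{FDP}=|R\cap\mathcal H_0|/\max(|R|,1)$, and $\mathrm{FDR}=E(\mathrm{FDP})$. A sequence of possibly randomized procedures is **$k$-valid** if

$$\limsup_{n\to\infty}\ \sup\ \mathrm{FDR}\le q,$$

where the supremum is over noises in $\mathcal M_k$ and all choices of the non-nulls.

Power is measured in the *two-group model*. Each hypothesis is non-null with probability $\epsilon$, and its p-value is then drawn from $F_1$. These choices are independent of each other and of the noise.

We show that, in this model, order $\log n$ sufficiently concentrated signals are enough for every $k>0$. In contrast, $k$-valid procedures based on $F_n$ alone need at least order $n^{1/(k+1)}$ signals when $q<1/e$. For signals uniform on an interval we find the exact boundary. It is governed by

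$$\rho(k)=\max_{s=0,1,2,\dots}2^s(1-sk). \tag{1.2}$$

This function equals $1$ for $k\ge1/2$. Below $1/2$ it is piecewise linear, with a corner at each $k=1/m$, where $\rho(1/m)=2^{m-1}/m$. Under $\beta$-mixing the corresponding constant is $1$ for every $k>0$.

### 1.2 Empirical Procedure

The procedure limits how many rejections can come from any one stretch of the sequence.

Let $\ell=\lceil\log n\rceil$, $L=\ell^3$ and $g=\lfloor n/\ell^4\rfloor$, with $n$ large enough that $g\ge1$. Define blocks, separated by gaps of length $g$, by

$$B_b=\{(b-1)\lfloor n/L\rfloor+1,\ \dots,\ b\lfloor n/L\rfloor-g\},\qquad b=1,\dots,L.$$

They cover a fraction $1-o(1)$ of the indices.

Let $\mathcal I$ consist of the intervals $[u2^j/n,\ v2^j/n]$, with integers satisfying $1\le2^j\le n$, $0\le u<n2^{-j}$ and $0<v-u\le\ell^2$. A *cap* for $I\in\mathcal I$ is a number $c\in\{1,2,4,\dots\}$ with $c\le n|I|$. The number $M$ of pairs $(I,c)$ is $O(n\ell^3)$. Finally, let

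$$D(v,\mu)=v\log(v/\mu)-v+\mu\quad\text{for }v\ge\mu,\qquad D(v,\mu)=0\quad\text{for }v<\mu.$$

This function is homogeneous of degree one, nondecreasing in $v$ and nonincreasing in $\mu$.

Fix a threshold $\tau\ge8$. A set $R\subset\bigcup_bB_b$ is *admissible* if, for some pair $(I,c)$,

$$X_i\in I\ \text{ for all }i\in R,\qquad \max_b|R\cap B_b|\le c,\qquad D(q|R|,\,n|I|)\ge c\tau. \tag{1.3}$$

The last condition strengthens the generalized BH constraint $n|I|\le q|R|$. We reject a largest admissible set.

**Algorithm**

1. For each pair $(I,c)$, compute $N(I,c)=\sum_b\min\{c,\ \#\{i\in B_b:X_i\in I\}\}$.
2. Among the pairs with $D(qN(I,c),n|I|)\ge c\tau$, choose one maximizing $N(I,c)$. If there is none, reject nothing.
3. In each block, reject the first $c$ hypotheses with $X_i\in I$, or all of them if there are fewer.

The cost is $n$ times a power of $\log n$.

**Theorem 1** *Let $\delta_i=e^{-\tau/2^i}+\alpha(g)$. For every noise, every choice of the non-nulls and every integer $r\ge0$,*

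$$P(\text{some admissible set has }\mathrm{FDP}>q)\le3(r+1)L\tau\Big(M\delta_r\prod_{i=1}^r\delta_i\Big)^{1/(r+1)}. \tag{1.4}$$

*If $k>0$ is fixed and $\tau\ge\tau_k:=\rho(k)\log n+\sqrt{\log n}$, the left side tends to zero uniformly over $\mathcal M_k$. In particular, the procedure is $k$-valid.*

The choice $\tau=\log n\,\log\log n$ is $k$-valid for every $k>0$, so it requires no knowledge of the mixing exponent.

The next theorem compares the procedure with the ideal interval. We write $a_n\gg b_n$ for $a_n/b_n\to\infty$.

**Theorem 2** *Consider the two-group model with noise in $\mathcal M_k$, where $\epsilon$, $F_1$ and an interval $I\subset[0,1]$ may vary with $n$. Let $8\le\tau=o(\log^2n)$. Define $\nu$ in either of two ways:*

*(a) $\nu=n\epsilon F_1(I)$;*

*(b) $\nu=nF(I)$, provided that the noise is independent or $\nu\gg n^{1/(k+1)}\log^3n$.*

*If $\nu\gg\tau$ and $n|I|\le(1-\delta)q\nu$ for a fixed $\delta\in(0,1)$, the procedure makes at least $(1-o_P(1))\nu$ rejections.*

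Under the conditions of (b), take $I=I_{(1-\delta)q}(F)$. The procedure then rejects asymptotically at least as many hypotheses as the ideal interval at level $(1-\delta)q$. Part (a) covers all noises in $\mathcal M_k$ down to $\nu\gg\tau$. It counts only signals, because a mixing noise can leave $I$ empty with high probability.

### 1.3 Discovery boundary of the rejection interval

Let $F_1$ be uniform on an unknown interval $I$, and write

$$n|I|=\mu,\qquad n\epsilon=\lambda\mu,$$

where $\lambda>1$ is fixed and $\mu=o(n)$. On average, $I$ holds about $\mu$ nulls and $\lambda\mu$ signals. The best discovery probability that can be guaranteed is

$$\Pi=\sup_{k\text{-valid procedures}}\ \liminf_{n\to\infty}\ \inf_{I,\ Z\in\mathcal M_k}P(\text{at least one true discovery}).$$

The procedures may use $k$, $\mu$ and $\lambda$. The value $\Pi=q$ is trivial, since it is achieved by rejecting everything with probability $q$.

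For $a>0$, let $\lambda_k(a)$ be the solution $x>1$ of

$$a\,(x\log x-x+1)=\rho(k). \tag{1.5}$$

**Theorem 3** *For every $k>0$ and $\lambda>1$, we have $\Pi=\min\{1,\ q\max(1,\Gamma)\}$, where*

*(i) $\Gamma=\lambda/\lambda_k(a)$ if $\mu=a\log n$ for a fixed $a>0$;*

*(ii) $\Gamma=\lambda$ if $\log n\ll\mu\ll n^{1/(k+1)}$;*

*(iii) $\Gamma=1+\lambda$ if $n^{1/(k+1)}\log^3n\ll\mu\ll n$.*

*When $q\Gamma>1$, the procedure of Section 1.2 with $\tau=\tau_k$ attains $\Pi=1$ and finds at least a fraction $1-q-o_P(1)$ of the signals.*

*If $\alpha$ is replaced by $\beta$ in the definition of $\mathcal M_k$, the same statements hold with $\rho(k)$ replaced by $1$.*

In case (iii), the boundary $q(1+\lambda)=1$ is the one for the existence of the ideal interval in Theorem 2 of Outline [2011]. Cases (i) and (ii) show that a sparser ideal interval can exist although no $k$-valid procedure finds it reliably.

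The form of $\rho(k)$ has a simple informal explanation. There are about $n$ short intervals. In a given stretch of the sequence, about $n^{1-x}$ of them show a divergence $D=x\log n$ by chance. Strong mixing allows two adjacent stretches to share a fraction $n^{-k}$ of these intervals. Sharing doubles the divergence and divides the number of intervals by $n^k$. After $s$ rounds, an interval of pure noise with divergence $2^sx\log n$ remains whenever $x+sk<1$.

The scope of Theorem 3 is limited in three ways.

- The least favorable noises depend on $n$ and need not be stationary.
- In case (i) with $\lambda\ge\lambda_k(a)$, the impossibility proof uses validity against non-nulls whose location depends on the noise. For $\lambda<\lambda_k(a)$, it uses only validity under the global null.
- The range $\mu=o(\log n)$ and the logarithmic window between (ii) and (iii) are not covered.

### 1.4 Compare to procedures based on the empirical CDF

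Call a procedure *order-blind* if its probability of making a rejection depends on the data only through $F_n$. This includes BH, generalized BH and the local fdr procedure of Sun and Cai [2007].

**Theorem 4** *Suppose that an order-blind procedure is $k$-valid and that $1\ll n\epsilon\ll n^{1/(k+1)}$. For any positive integers $N=N_n$, there are intervals of length $1/N$ with the following property. In the two-group model with independent noise and $F_1$ uniform on the interval, the probability of any rejection is at most $eq+o(1)$.*

For $q<1/e$, no length restriction or penalty lets such a procedure find $o(n^{1/(k+1)})$ signals reliably, however concentrated they are. The order of the observations carries information that $F_n$ discards.

We now relate these results to earlier work. For independent data, Rivera and Walther [2013] give the optimal likelihood ratio scan over a sparse grid of intervals, and Arias-Castro and Ying [2018] use scans to detect sparse mixtures. With $\rho=1$, equation (1.5) is the one in the law of Erdős and Rényi [1970].

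Under dependence, Storey et al. [2004], Wu [2008] and Clarke and Hall [2009] study procedures that reject a tail. Hall and Jin [2008] study higher criticism with strongly dependent Gaussian noise. General empirical process bounds are given by Andrews and Pollard [1994], Rio [2017] and Scholze and Steland [2024] under $\alpha$-mixing, and by Deb and Mukherjee [2024] under $\beta$-mixing. These concern $F_n$ itself, so procedures built on them are subject to Theorem 4.

Several of our ingredients are borrowed. Counting occupied blocks comes from extreme value theory (Leadbetter [1983]). Simultaneous FDP bounds appear in Genovese and Wasserman [2006], and randomization between levels appears in Nie and Wu [2023]. Combining capped counts with a union bound gives the case $r=0$ of (1.4), which is useful only for $k>1$. The main work here is the sharp bound for $k\le1$ and the noise that attains it.

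### 1.5 Multi-mode

Theorem 1 holds for all admissible sets at once, and a disjoint union of sets with $\mathrm{FDP}\le q$ again has $\mathrm{FDP}\le q$. One may therefore remove the rejected hypotheses and rerun the algorithm, keeping $n$ and the blocks unchanged. This is the masking strategy suggested in Outline [2011]. The bound (1.4) covers any number of repetitions.

## 2 Appendix

We use four standard facts.

**(F1) Coupling** (Rio [2017], Chapter 5). Suppose that $W_b$ takes values in an interval of length $t_b$, and that the strong mixing coefficient between $(W_1,\dots,W_{b-1})$ and $W_b$ is at most $\alpha$. On an extended probability space there are independent $W_b^*$, distributed as $W_b$, with $E|W_b-W_b^*|\le2\alpha t_b$.

Indeed, the conditional quantile coupling has cost $\int E|P(W_b\le x\mid W_1,\dots,W_{b-1})-P(W_b\le x)|\,dx$, and the integrand is at most $2\alpha$.

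**(F2) Covariance.** Let $A,A'$ be finitely valued random vectors with squared Euclidean norms at most $U$ and strong mixing coefficient at most $\alpha$. Then

$$E\langle A,A'\rangle\le\langle EA,EA'\rangle+8\alpha U.$$

The matrix $P(A=a,A'=a')-P(A=a)P(A'=a')$ has bilinear form at most $4\alpha$ on sign vectors. Grothendieck's inequality, whose constant is less than $2$ (Krivine [1979]), gives the claim. This use of it is due to Dehling and Philipp [1982].

**(F3) Independent components** (Bradley [2005], Theorem 5.1). Consider a sequence made of independent component sequences. Its $\alpha$ and $\beta$ coefficients are at most the sums of those of the components. The maximal correlation between its past and future is the largest of those of the components. Also, $\alpha$ is at most the maximal correlation.

**(F4) Rare exceptional groups.** Split a sequence into independent groups of at most $m$ consecutive entries. Suppose that the law of each group is within $w$, in total variation, of a law with independent entries. By the triangle inequality, $\beta(j)\le3w$ for $j<m$. Moreover, $\beta(j)=0$ for $j\ge m$.

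### Proof of Theorem 1:

The theorem rests on the following lemma, which is proved afterwards.

**Lemma 2.1** *Let $Y_{bj}\in[0,1]$ for $b\le L$ and $j\le M$. Suppose that, for each $b$, the strong mixing coefficient between the first $b$ rows and the remaining rows is at most $\alpha$. Let $\mu_j\ge\max(1,\sum_bEY_{bj})$, $\tau\ge8$ and $\delta_i=e^{-\tau/2^i}+\alpha$. Then, for every integer $r\ge0$,*

$$P\Big(\max_jD\Big(\sum_bY_{bj},\mu_j\Big)\ge\tau\Big)\le3(r+1)L\tau\Big(M\delta_r\prod_{i=1}^r\delta_i\Big)^{1/(r+1)}.$$

For a pair $j=(I,c)$, put

$$Y_{bj}=c^{-1}\min\{c,\ \#\{i\in B_b:Z_i\in I\}\},\qquad\mu_j=n|I|/c.$$

The lemma applies with $\alpha=\alpha(g)$. Suppose that $R$ satisfies (1.3) for this pair and has $\mathrm{FDP}>q$. Then $c\sum_bY_{bj}\ge|R\cap\mathcal H_0|>q|R|$. Monotonicity and homogeneity give $D(\sum_bY_{bj},\mu_j)\ge\tau$, which proves (1.4).

Increasing $\tau$ only removes admissible sets, so it remains to treat $\tau=\tau_k$. If $k\le1$, choose $s\ge0$ with $1/(s+2)<k\le1/(s+1)$. If $k>1$, take $s=0$. Put $y=1-sk$. Then $\rho(k)=2^sy$ and $y<2k$, and $y\ge k$ whenever $s\ge1$.

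Take $r=s+1$. Since $\alpha(g)\le g^{-k}=O(n^{-k}\ell^{4k})$, for large $n$ we have

$$\delta_r\le2n^{-y/2}e^{-2^{-r}\sqrt{\log n}},\qquad\delta_i\le2g^{-k}\quad(1\le i\le s).$$

Using $M=O(n\ell^3)$ and $y+sk=1$, we obtain

$$M\delta_r\prod_{i=1}^r\delta_i=M\delta_r^2\prod_{i=1}^s\delta_i\le\ell^{O(1)}e^{-2^{-s}\sqrt{\log n}}.$$

The prefactor in (1.4) is $O(\ell^4)$, so the bound tends to zero. □

**Proof of Lemma 2.1.** Let $v_j>\mu_j$ solve $D(v_j,\mu_j)=\tau$, and put $t_j=\log(v_j/\mu_j)$. If $t_j\ge2$, then $\tau=\mu_j\{(t_j-1)e^{t_j}+1\}\ge e^{t_j}$. Hence $t_j\le t:=\log\tau$ in all cases. Define

$$W_{bj}=t_jY_{bj}-(e^{t_j}-1)EY_{bj}.$$

Then $W_{bj}\le t$, its range has length at most $t$, and $Ee^{W_{bj}}\le1$ by convexity. Moreover,

$$D\Big(\sum_bY_{bj},\mu_j\Big)\ge\tau\quad\Longrightarrow\quad\sum_bW_{bj}\ge t_jv_j-(v_j-\mu_j)=\tau. \tag{2.1}$$

For a set $T$ of consecutive rows, let $C_j(T)$ be the largest sum of $W_{bj}$ over consecutive rows within $T$, allowing the empty sum. Put

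$$u(x)=\#\{j:\ C_j([1,L])>x\}.$$

*One column.* Apply (F1) to column $j$. The total coupling error exceeds $1$ with probability at most $2L\alpha t$. For the independent version, the exponential of the partial sums from any starting row is a supermartingale. Its maximal inequality, summed over starting rows, gives

$$P\{C_j([1,L])>x\}\le\pi(x):=Le^{1-x}+2L\alpha t. \tag{2.2}$$

*Doubling.* We claim that, for every $x$ and every $U>0$,

$$E\big[u(2x+t)\,1\{u(x)\le U\}\big]\le U\{\pi(x)+8L\alpha\}. \tag{2.3}$$

If $x<0$, then $u(x)=M$ and $\pi(x)\ge1$, so the claim is immediate.

For $x\ge0$, we split at a first passage time, as in Hoffmann-Jørgensen [1974]. Let $\sigma_j$ be the first $b$ with $C_j([1,b])>x$. If $\sigma_j=b$, then

$$C_j([1,L])\le x+t+C_j([b+1,L]).$$

Thus a column counted by $u(2x+t)$ also has $C_j([\sigma_j+1,L])>x$. Define vectors $A_b,A_b'\in\{0,1\}^M$ by

$$A_{bj}=1\{\sigma_j=b\}\ 1\big\{\#\{j':\sigma_{j'}\le b\}\le U\big\},$$

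$$A'_{bj}=1\{C_j([b+1,L])>x\}\ 1\big\{\#\{j':C_{j'}([b+1,L])>x\}\le U\big\}.$$

The vector $A_b$ depends on the first $b$ rows, and $A_b'$ on the remaining rows. Both have squared norm at most $U$. In addition, $\sum_{b,j}A_{bj}\le U$ and $EA'_{bj}\le\pi(x)$.

On the event $u(x)\le U$, the second indicator in each definition equals one. By (F2), the left side of (2.3) is therefore at most

$$\sum_bE\langle A_b,A_b'\rangle\le\sum_{b,j}EA_{bj}\,EA'_{bj}+8L\alpha U\le U\pi(x)+8L\alpha U.$$

*Iteration.* For $0\le i\le r$, let $x_i=2^{i-r}\tau-t$ and $\kappa_i=3L\tau\delta_{r-i}$. Then $x_{i+1}=2x_i+t$ and $\pi(x_i)+8L\alpha\le\kappa_i$. For $K>0$, put $U_0=KM\kappa_0$ and $U_{i+1}=K\kappa_iU_i$. Markov's inequality, (2.2) and (2.3) give

$$P\{u(x_0)\ge U_0\}\le1/K,\qquad P\{u(x_{i+1})\ge U_{i+1},\ u(x_i)<U_i\}\le1/K.$$

Choose $K$ so that $U_r=1$. Then

$$P\{u(x_r)\ge1\}\le\frac{r+1}{K}=(r+1)\Big(M\kappa_0\prod_{i=0}^{r-1}\kappa_i\Big)^{1/(r+1)}.$$

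Since $x_r<\tau$, the lemma follows from (2.1). □

### Proof of Theorem 2:

Let $c$ be the smallest element of $\{1,2,4,\dots\}$ with $c\ge\nu/\ell^2$. Then $c\tau=o(\nu)$.

Enlarge $I$ within $[0,1]$ to length $\mu'/n$, where $\mu'=\max(n|I|,c)$. Take the least $j\ge0$ with $2^j(\ell^2-2)\ge\mu'$, and round the endpoints outward to multiples of $2^j/n$. This gives $I'\in\mathcal I$ with

$$I\subset I',\qquad c\le n|I'|\le(1-\delta+o(1))q\nu.$$

Let $N_b$ count the indices in $B_b$ with $X_i\in I$, counting only non-nulls in case (a). These counts have a common mean $\bar\nu=(1-o(1))\nu/L$, and $\bar\nu\le c/\ell$. We claim that

$$\sum_b\min(N_b,c)\ge(1-o_P(1))\nu. \tag{2.4}$$

In case (a), and in case (b) with independent noise, the $N_b$ are independent binomial variables. Their sum is $(1+o_P(1))\nu$ because $\nu\to\infty$. Also,

$$\sum_bE(N_b-c)_+\le\sum_b\frac{E\,N_b(N_b-1)}{c}\le\frac{L\bar\nu^2}{c}\le\frac{\nu}{\ell}.$$

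This proves (2.4) in these cases.

In the remaining case, (F3) shows that the mixing coefficients of $X$ are at most those of $Z$. Cut $B_b$ into pieces of length $m=\lceil n^{1/(k+1)}\rceil$, the last possibly shorter. Apply (F1) separately to the counts in the odd and the even pieces. Each count has variance at most $m$ times its mean, so

$$E|N_b-\bar\nu|\le2\sqrt{m\bar\nu}+2n\alpha(m)\le2\sqrt{m\bar\nu}+2m=o(\bar\nu).$$

Since $\min(N_b,c)\ge\bar\nu-|N_b-\bar\nu|$, we again obtain (2.4).

It follows that $N(I',c)\ge(1-o_P(1))\nu$ and

$$D(qN(I',c),n|I'|)\ge\{D(1,1-\delta)-o_P(1)\}\,q\nu.$$

The right side exceeds $c\tau$ with probability tending to one. The pair $(I',c)$ then qualifies in step 2 of the algorithm. □

### Proof of Theorem 3:

The least favorable noise in case (i) is built from the following lemma, which is proved afterwards.

**Lemma 2.2** *Let $1<\lambda'<\lambda_k(a)$ and $\Delta=a\log n/n$. Let $P_*$ be the law of $n$ independent Bernoulli$(\lambda'\Delta)$ variables. There is a constant $\gamma<1$ and, for large $n$, there are laws $Q$ and $Q_*$ on $\{0,1\}^n$ such that:*

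*(1) under $Q$, the $i$-th entry equals one with probability $p_i\le\Delta$;*

*(2) under $Q$, the maximal correlation between the first $i$ entries and the others is $o(n^{-k})$, uniformly in $i$;*

*(3) $Q\ge\frac12n^{-\gamma}Q_*$, and the total variation distance between $Q_*$ and $P_*$ tends to zero.*

*If $aD(\lambda',1)<1$, then $Q$ can be taken to have independent entries.*

**Attaining $\Pi$.** Let $q'\in[q,1)$ satisfy $q'\Gamma>1$. We show that the procedure at level $q'$, with $\tau=\tau_k$, makes at least $(1-o_P(1))\lambda\mu$ rejections. In cases (ii) and (iii), this follows from parts (a) and (b) of Theorem 2.

In case (i), take $c=1$ and $I'\in\mathcal I$ containing $I$ with $n|I'|\le a\log n+2$. The binomial proof of (2.4) gives $N(I',1)\ge(\lambda a-o_P(1))\log n$. Hence

$$D(q'N(I',1),n|I'|)\ge\{aD(q'\lambda,1)-o_P(1)\}\log n.$$

Since $q'\lambda>\lambda_k(a)$, this exceeds $\tau_k$ with probability tending to one.

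By Theorem 1, with probability tending to one, at least a fraction $1-q'$ of the rejections are true. These conclusions hold along every sequence of intervals and noises, and hence uniformly.

If $q\Gamma>1$, take $q'=q$. If $1<\Gamma\le1/q$, run the level $q'$ procedure with probability $q/q'$ and otherwise reject nothing. This is $k$-valid at level $q$, and letting $q'\downarrow1/\Gamma$ gives $\Pi\ge q\Gamma$. If $\Gamma\le1$, reject everything with probability $q$.

For the converse, fix a $k$-valid procedure with rejection set $R$. In each case we bound $P(R\ne\emptyset)$ for some interval and some noise in $\mathcal M_k$.

**Converse in case (iii).** Take independent noise. Given $X$, every hypothesis is null with probability at least $(1-\epsilon)/(1-\epsilon+\lambda)$. Thus

$$\mathrm{FDR}\ge\Big\{\frac1{1+\lambda}-o(1)\Big\}P(R\ne\emptyset),$$

and $P(R\ne\emptyset)\le q(1+\lambda)+o(1)$.

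**Converse in case (ii).** Fix $I$, and split the indices into groups of length $m=\lfloor(n/(3\mu))^{1/k}\rfloor$, the last possibly shorter. Independently for each group, with probability $\mu/n$ draw all its entries independently and uniformly from $I$. Otherwise draw them in the same way from $[0,1]\setminus I$.

The marginals are uniform, and (F4) gives $\beta(j)\le j^{-k}$ for all $j$. Since $m\gg\mu$, no group falls in $I$ with probability tending to one.

Up to $o(1)$ in total variation, the $X_i$ are therefore independent, with mass $\epsilon$ spread uniformly on $I$ and the rest spread uniformly outside $I$. This is also the law of a two-group model with independent noise, whose non-null proportion $\epsilon'$ satisfies $(1-\epsilon')(1-|I|)=1-\epsilon$. In that model, every hypothesis is null given $X$ with probability at least $(1-\epsilon')/\lambda$. As in case (iii), $P(R\ne\emptyset)\le q\lambda+o(1)$.

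**Converse in case (i).** Fix $\lambda'\in(1,\lambda]$ with $\lambda'<\lambda_k(a)$, and apply Lemma 2.2. Let $N=\lfloor n/\log^3n\rfloor$ and $I_j=[(j-1)\Delta,j\Delta)$ for $j\le N$.

*The noise $Z$.* Draw an $n\times N$ binary array with independent columns of law $Q$. If row $i$ contains exactly one entry equal to one, in column $j$, draw $Z_i$ uniformly from $I_j$. Otherwise draw $Z_i$ from the distribution that makes its marginal uniform. This distribution exists because $p_i\le\Delta=|I_j|$. Use independent auxiliary randomness in different rows. By (F3), $\alpha(1)=o(n^{-k})$, so $Z\in\mathcal M_k$.

*The noises $Z^{(j)}$.* Repeat the construction, replacing column $j$ by the entries

$$1\{\xi_{\lceil i/\ell^2\rceil}\le p_i\},\qquad i=1,\dots,n,$$

where the $\xi$'s are independent uniform variables. Each row has the same law as before, so the marginals remain uniform. By (F3) and (F4), for large $n$,

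$$\alpha(m)\le o(n^{-k})+3\Delta\,1\{m<\ell^2\}\le m^{-k}\qquad(1\le m\le n).$$

Thus $Z^{(j)}\in\mathcal M_k$. Its $j$-th column is identically zero except with probability at most $\lceil n/\ell^2\rceil\Delta=o(1)$.

We compare three experiments.

- **Experiment A.** Choose $J$ uniformly from $\{1,\dots,N\}$. Use the two-group model with interval $I_J$, noise $Z^{(J)}$ and $\epsilon=\lambda\Delta$.
- **Experiment O.** Do the same, but set column $J$ to zero. Call the indices chosen with probability $\epsilon$ *planted*.
- **Experiment B.** Use the noise $Z$. Write $Q=wQ_*+(1-w)Q'$ with $w=n^{-\gamma}/2$, and mark the columns drawn from the first component. Choose $J$ uniformly among the marked columns, or take $J=1$ if there is none. Independently make each hypothesis non-null with probability $\epsilon'$, where $\epsilon'+(1-\epsilon')\lambda'\Delta=\epsilon$. Draw the non-null p-values uniformly from $I_J$.

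The laws of $X$ in A and O are within $o(1)$ in total variation. Validity applies to B, so the FDR there is at most $q+o(1)$. We now compare B with O.

Let $S$ be the number of marked columns in B. It is binomial with mean $Nw\to\infty$. Consider instead choosing $J$ uniformly, marking that column and drawing it from $Q_*$, and generating the other columns independently as before. This law has density $S/ES$ with respect to B. The total variation distance is therefore $\frac12E|S/ES-1|=o(1)$. Replacing $Q_*$ by $P_*$ in column $J$ costs another $o(1)$.

After these changes, the probability that column $J$ and another column both equal one in some row is at most

$$n\cdot\lambda'\Delta\cdot N\Delta=O(1/\log n).$$

Call an index planted if it is non-null or column $J$ equals one there. Indices are planted independently with probability $\epsilon$. Outside the event just bounded, planted p-values are uniform on $I_J$ and all others are generated as if column $J$ were zero.

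Thus, up to $o(1)$ in total variation, the data and labels in B can be generated as follows. Draw the data from O and declare every unplanted index null. Then, independently of the data, declare each planted index null with probability

$$\frac{(1-\epsilon')\lambda'\Delta}{\epsilon}=\frac{\lambda'}{\lambda}-o(1).$$

Conditioning on the data, the planted set and $R$, we obtain

$$q+o(1)\ge\mathrm{FDR}_B\ge\frac{\lambda'}{\lambda}P_O(R\ne\emptyset)-o(1)=\frac{\lambda'}{\lambda}P_A(R\ne\emptyset)-o(1).$$

Hence, for some $j$, the model with interval $I_j$ and noise $Z^{(j)}$ has $P(R\ne\emptyset)\le q\lambda/\lambda'+o(1)$. Letting $\lambda'\uparrow\min\{\lambda,\lambda_k(a)\}$ gives $\Pi\le q\max(1,\Gamma)$. If $\lambda<\lambda_k(a)$, we may take $\lambda'=\lambda$. Then $\epsilon'=0$, and B is a global null.

**The $\beta$-mixing case.** The joint law of the noise on the $L$ blocks is within $L\beta(g)$ of the product of the block laws. By (2.1) and Chernoff's bound, the left side of (1.4) is at most $L\beta(g)+Me^{-\tau}$. This tends to zero for $\tau=\log n+\sqrt{\log n}$, so the attainment argument holds with $\rho=1$.

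For the converse in (i), take $aD(\lambda',1)<1$ and use the last statement of Lemma 2.2. Then $Z$ has independent entries, and $Z^{(j)}$ satisfies $\beta(m)\le m^{-k}$ by (F3) and (F4). The noises used in (ii) and (iii) already satisfy this bound. □

**Proof of Lemma 2.2.** Choose $\Lambda$ with $aD(\lambda',1)<\Lambda<\rho(k)$. By (1.2), we can choose $k'>k$ so that the function

$$\psi(x)=\min_{s=0,1,2,\dots}(2^{-s}\Lambda x+sk'),\qquad0\le x\le1,$$

has $\gamma:=\psi(1)<1$. It is concave and nondecreasing, with $\psi(0)=0$, and

$$\psi(x)=\min\{\Lambda x,\ \psi(x/2)+k'\}. \tag{2.5}$$

Fix an integer $K$ with $\Lambda/K<k'-k$. Divide $\{1,\dots,n\}$ into $K$ consecutive segments whose lengths differ by at most one. Let $P_0$ be the law of independent Bernoulli variables with parameter $(1-1/\log n)\Delta$.

On any one segment, the log likelihood ratio of $P_*$ to $P_0$ is, under $P_*$,

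$$\{aD(\lambda',1)/K+o_P(1)\}\log n.$$

Condition $P_*$ on the event that this likelihood ratio is at most $n^{\Lambda/K}/2$, and call the result the *raised law* of the segment. The event has probability tending to one. So the raised law is within $o(1)$ of $P_*$ on the segment, and for large $n$ its density with respect to $P_0$ is at most $n^{\Lambda/K}$.

For a run $T$ of consecutive segments, possibly empty, let $|T|$ be the number of its segments divided by $K$. Let $P_T$ make the segments independent, with the raised law on $T$ and $P_0$ elsewhere. Then $P_T\le n^{\Lambda|T|}P_0$.

Call $T$ *long* if $\psi(|T|)<\Lambda|T|$. For a long run, (2.5) gives

$$\psi(|T|)=\psi(|T|/2)+k'. \tag{2.6}$$

Define

$$Q=(1-\omega)P_0+\sum_{T\text{ long}}n^{-\psi(|T|)}P_T,\qquad\omega=\sum_{T\text{ long}}n^{-\psi(|T|)}\le K^2n^{-k'}.$$

For large $n$, every run satisfies

$$Q\ge\tfrac12n^{-\psi(|T|)}P_T. \tag{2.7}$$

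For a long run this holds by definition. For any other run it follows from $Q\ge P_0/2$ and $\psi(|T|)=\Lambda|T|$.

Taking $Q_*=P_T$ for the run of all segments proves (3). Property (1) follows from

$$p_i\le(1-1/\log n)\Delta+2\omega\lambda'\Delta\le\Delta.$$

To prove (2), let $f$ depend on the first $i$ entries and $f'$ on the others, each with mean zero and variance one under $Q$. We bound the contribution of each mixture component to $E_Q(ff')$.

Under $P_0$, the two functions are independent. Since $E_Qf=0$, the Cauchy–Schwarz inequality gives

$$(1-\omega)|E_{P_0}f|=\Big|\sum_{T\text{ long}}n^{-\psi(|T|)}E_{P_T}f\Big|\le\sqrt\omega,$$

and likewise for $f'$. This component therefore contributes at most $2\omega$ in absolute value.

For a long run $T$, let $T_-$ and $T_+$ be its parts strictly before and strictly after the segment containing $i$. Replacing the law of that segment by $P_0$ costs a factor of at most $n^{\Lambda/K}$ and makes $f$ and $f'$ independent. By Cauchy–Schwarz and (2.7),

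$$E_{P_T}|ff'|\le n^{\Lambda/K}\,E_{P_{T_-}}|f|\ E_{P_{T_+}}|f'|\le2n^{\Lambda/K+\{\psi(|T_-|)+\psi(|T_+|)\}/2}.$$

Concavity, monotonicity and (2.6) give

$$\frac{\psi(|T_-|)+\psi(|T_+|)}2\le\psi(|T|/2)=\psi(|T|)-k'.$$

After multiplication by its weight, each long run thus contributes at most $2n^{\Lambda/K-k'}$. Summing the contributions,

$$|E_Q(ff')|\le4K^2n^{\Lambda/K-k'}=o(n^{-k}),$$

which is (2).

Finally, if $aD(\lambda',1)<1$, choose $\Lambda<1$ and take $Q=P_0$ and $\gamma=\Lambda$. Property (3) then follows from $Q_*\le n^\Lambda P_0$, and (1) and (2) are immediate. □

### Proof of Theorem 4:

Divide $[0,1]$ into $N$ equal intervals. Let $m=\lceil2n\epsilon\rceil$, and form $K=\lfloor n/m\rfloor$ groups of $m$ consecutive indices. Make each group active independently with probability $1/K$.

Each active group independently chooses one of the $N$ intervals uniformly, and a variable $S\sim\mathrm{Bin}(n,\epsilon)$. Its first $\min(S,m)$ entries are independent and uniform on the chosen interval. All other entries of the sequence are independent and uniform on $[0,1]$.

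The marginals are uniform. Since $m^{k+1}=o(n)$, we have $3/K\le m^{-k}$ for large $n$. By (F4), the sequence belongs to $\mathcal M_k$. Use it as the noise under the global null. Validity then gives $P(R\ne\emptyset)\le q+o(1)$.

Exactly one group is active with probability $(1-1/K)^{K-1}\ge1/e$. Conditional on this event, the probability of a rejection is thus at most $eq+o(1)$.

Now consider the two-group model with independent noise and a uniformly chosen interval. The law of $F_n$ in that model is within $P(S>m)=o(1)$ of its conditional law above. Because the procedure is order-blind, its probability of a rejection, averaged over the $N$ intervals, is at most $eq+o(1)$. At least one interval satisfies the same bound. □
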